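# Monge matrices made more manageable: three short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pferschy, Rudolf and Woeginger proved three theorems on optimization with Monge costs. (A) In a complete graph with a symmetric Monge weight matrix, consecutive intervals form a maximum cut into $k$ clusters of equal size. (B) A minimum weight perfect binary $k$-matching in an $n\times n$ Monge matrix can be found in $O((2k)^{4k}n)$ time. (C) A longest simple path between the first and the last node of one side of a complete bipartite graph with an $n\times m$ Monge weight matrix can be found in $O(nm)$ time. We give simpler proofs of all three. For (A) and (C) we split an arbitrary solution into assignments that can all be optimized at once. For (B) we compare a number of rows with a number of columns. As by-products, the time in (B) drops to $O(k2^{9k}n)$, and (C) no longer needs nonnegative weights.

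*Keywords:* Monge matrix; Assignment; König's theorem; Balanced cut; $k$-matching; Longest path

## 1. Introduction

A hard optimization problem may become easy when its costs satisfy suitable inequalities. A classical condition of this kind defines the *Monge matrices*: the real $n\times m$ matrices $C=(c_{ij})$ with

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{whenever } i<r \text{ and } j<s. \tag{1}$$

Every submatrix of a Monge matrix is again Monge. Under condition (1), the transportation problem is solved greedily [6] and the traveling salesman problem is solved in linear time [9]. Many further examples are collected in the survey [2].

We need only the most basic example, a folklore form of the rearrangement inequality. An *assignment* in a square matrix is a set of positions, one in each row and one in each column. Its weight is the sum of the corresponding entries.

**Lemma 1.1.** *In a square Monge matrix, the main diagonal is an assignment of minimum weight and the antidiagonal is an assignment of maximum weight.*

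**Proof.** Write an assignment as the list of its columns, row by row. By (1), swapping two neighbours into increasing order does not raise the weight, and swapping them into decreasing order does not lower it. Swaps of the first kind sort any list into the main diagonal, and swaps of the second kind sort it into the antidiagonal. □

This paper reproves the three main results of Pferschy, Rudolf and Woeginger [10] in their full generality. The only result used without proof is König's theorem on regular bipartite multigraphs. In running times, arithmetic operations and accesses to $C$ or to a table have unit cost. We first compare each proof with the earlier ones known to us.

### 1.1. Balanced cuts

The proof in [10] settles the case of two clusters by an exchange argument with four node sets and two auxiliary matchings. More clusters are then handled by repartitioning pairs of clusters. Çela, Deineko and Woeginger [3] obtain the result from a more general theorem on clusters of unequal sizes. They use the extremal rays of a matrix cone, a case analysis of a quadratic program, and again pairwise repartitioning.

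We compare an arbitrary partition directly with the partition into intervals, for all $k$ at once. Common transversals of the two partitions reduce this comparison to Lemma 1.1. Such transversals go back to König [7]. Arkin et al. [1] use them in the same form, matching given tuples against blocks of consecutive points, for a geometric network problem.

### 1.2. Binary $k$-matchings

In [10], a forbidden $2\times2$ configuration is used to confine an optimal solution to the band $|i-j|\le 2k-1$, and the band is then scanned by dynamic programming. Ćustić, Klinz and Woeginger [4] sharpen the bound to $2k-2$, in the more general setting of $k$ disjoint permutations with separate Monge costs. To apply their argument, one decomposes the $k$-matching into permutations and repeatedly moves an outermost entry towards the diagonal.

We keep the forbidden configuration and, in substance, the dynamic program of [10]. Our simplification, the most modest of the three, is a direct count that gives the bound of [4] without any decomposition. The forbidden configuration also shows that a single-exponential number of states suffices.

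### 1.3. Longest paths

In [10], a longest path is sorted by successive reversals of subpaths, controlled by a progress measure and a distinction of parities. A second structural lemma, which needs nonnegative weights, prepares a dynamic program with four arrays.

We sort the path in one step. Its odd edges and its even edges form two assignments, and sorting turns both into antidiagonals. The second structural lemma is not needed, and the algorithm reduces to two recurrences with two terms each. Splitting a path or tour into alternate edges is a standard device. Related ordering results for shortest bipartite tours are known from the shoelace problem [5, 8].

### 1.4. Organization of the paper

Sections 2, 3 and 4 treat cuts, $k$-matchings and paths, respectively, and can be read independently. They prove Theorem 2.1 with Corollary 2.2, Theorem 3.3, and Theorem 4.4 of [10].

## 2. Balanced cuts

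**Balanced $k$-Cut Problem.** The input is a complete undirected graph on the nodes $1,\dots,n$, where $n=kp$, with edge weights $c_{ij}=c_{ji}$. Split the nodes into $k$ clusters of size $p$ so that the edges between different clusters have maximum total weight.

Equivalently, the total weight of the edges inside the clusters is to be minimized. We use König's theorem [7]: *the edges of a finite $p$-regular bipartite multigraph can be partitioned into $p$ perfect matchings.*

**Theorem 2.1.** *If the symmetric weight matrix $C$ is Monge, then the intervals $I_h=\{(h-1)p+1,\dots,hp\}$, $1\le h\le k$, form a maximum balanced $k$-cut.*

**Proof.** Let $S_1,\dots,S_k$ be any clusters of size $p$ that partition the nodes. Form a bipartite multigraph with the clusters on one side and the intervals on the other, in which each node $i$ is an edge joining the cluster of $i$ to the interval of $i$. This multigraph is $p$-regular. By König's theorem, the nodes split into sets $T_1,\dots,T_p$, each of which meets every cluster and every interval exactly once.

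For $a<b$, consider the $k\times k$ submatrix of $C$ with rows $T_a$ and columns $T_b$. The pairs $(i,j)\in T_a\times T_b$ that lie in a common cluster form an assignment. The pairs that lie in a common interval form the main diagonal, because the $h$-th smallest elements of $T_a$ and $T_b$ both belong to $I_h$. By Lemma 1.1, the interval pairs weigh no more than the cluster pairs.

Every edge inside a cluster or an interval joins two different sets $T_a$ and $T_b$. Summing over all $a<b$ therefore shows that the weight inside the intervals is at most the weight inside the clusters. □

**Remark 2.2.** Since $T_a$ and $T_b$ are disjoint, the proof uses (1) only for four distinct indices. The diagonal of $C$ may thus be left unspecified, which gives the extension to Supnick matrices noted in [10].

## 3. Minimum weight binary $k$-matchings

**Perfect Binary $k$-Matching Problem.** The input is an $n\times n$ matrix $C$ and an integer $k$ with $1\le k\le n$. A *$k$-matching* is an $n\times n$ zero-one matrix $X=(x_{ij})$ with exactly $k$ ones in each row and each column. Find one of minimum weight $\sum_{i,j}c_{ij}x_{ij}$.

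**Lemma 3.1.** *If $C$ is Monge, then some minimum weight $k$-matching has all its ones in the band $|i-j|\le 2k-2$.*

**Proof.** Among the minimum weight $k$-matchings, let $X$ be lexicographically largest when read row by row. Then

$$X \text{ has no submatrix } \begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{2}$$

Indeed, complementing these four entries would give a lexicographically larger $k$-matching, and by (1) its weight would be no larger.

Let $x_{ij}=1$. At least $j-k$ columns $s<j$ have $x_{is}=0$. By (2), every one in such a column lies either in a row $r<i$, or in a row $r>i$ with $x_{rj}=1$. There are at most $(i-1)+(k-1)$ such rows. Since all rows and columns contain exactly $k$ ones, it follows that $j-k\le i+k-2$, that is, $j-i\le 2k-2$. Condition (2) is invariant under transposition, so also $i-j\le 2k-2$. □

It remains to search the band, with the partial column sums as states.

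**Theorem 3.2.** *A minimum weight $k$-matching in an $n\times n$ Monge matrix can be computed in $O((2k)^{4k}n)$ time.*

**Proof.** Put $b=2k-2$. We build a directed graph with layers $0,\dots,n$. Layer $d$ consists of the vectors $z\in\{0,\dots,k\}^n$ with

$$z_j=k \ \text{ for } j\le d-b,\qquad z_j=0\ \text{ for } j>d+b. \tag{3}$$

There is an arc from $z$ in layer $d-1$ to $z'$ in layer $d$ if $x=z'-z$ is a zero-one vector with exactly $k$ ones, all in positions $j$ with $|j-d|\le b$. Its length is $\sum_j c_{dj}x_j$.

The arcs of a path from $(0,\dots,0)$ in layer $0$ to $(k,\dots,k)$ in layer $n$ list the rows of a $k$-matching inside the band, and the length of the path is the weight of that $k$-matching. Conversely, every $k$-matching inside the band arises in this way, because the sum of its first $d$ rows satisfies (3). By Lemma 3.1, a shortest such path yields an optimal solution.

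A node is stored by its at most $2b$ coordinates not fixed by (3). Hence a layer has at most $(k+1)^{2b}$ nodes. Each node has at most $2^{2b+1}$ candidates for an outgoing arc, and each candidate is processed in $O(k)$ time. Computing a shortest path layer by layer thus takes $O(k(2k+2)^{4k-4}n)$ time. This is within the claimed bound, since $(1+1/k)^{4k}<e^4$. □

**Remark 3.3.** The same algorithm can be run in $O(k2^{9k}n)$ time. For the matrix $X$ of Lemma 3.1, the sum $z$ of the first $d$ rows is nonincreasing. To see this, suppose $z_s<z_j$ for some $s<j$. Then some row $i\le d$ reads $(0,1)$ in columns $s,j$. As both columns have sum $k$, some row $r>d$ reads $(1,0)$ there, contradicting (2).

So only nonincreasing vectors need be kept. In a given layer these are encoded by lattice paths with at most $2b+k$ horizontal or vertical steps. The factor $(k+1)^{2b}$ is therefore replaced by $2^{2b+k}$, and the total time is $O(k2^{4b+k}n)$ with $4b+k<9k$.

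## 4. Longest paths in complete bipartite graphs

**Longest Bipartite Path Problem.** The input is the complete bipartite graph on $V=\{v_1,\dots,v_n\}$ and $W=\{w_1,\dots,w_m\}$, with $n\ge2$ and $m\ge1$, where edge $v_iw_j$ has length $c_{ij}$. Find a simple path from $v_1$ to $v_n$ of maximum total length.

Call a path *monotone* if it starts at $v_1$, the indices of its $V$-nodes strictly increase, and the indices of its $W$-nodes strictly decrease. Monotone paths are simple.

**Lemma 4.1.** *If $C$ is Monge, then some longest simple path from $v_1$ to $v_n$ is monotone.*

**Proof.** Take any simple path from $v_1$ to $v_n$, and let $A$ and $B$ be the index sets of its nodes in $V$ and $W$. Its odd-numbered edges form an assignment in the submatrix with rows $A\setminus\{n\}$ and columns $B$. Its even-numbered edges form an assignment in the submatrix with rows $A\setminus\{1\}$ and columns $B$.

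Now visit $A$ in increasing and $B$ in decreasing order. Since $1=\min A$ and $n=\max A$, this gives a monotone path from $v_1$ to $v_n$. Its two assignments are the antidiagonals of the same two submatrices, so by Lemma 1.1 it is at least as long. □

**Theorem 4.2.** *If the lengths form an $n\times m$ Monge matrix, with entries of arbitrary sign, then a longest simple path from $v_1$ to $v_n$ can be computed in $O(nm)$ time.*

**Proof.** With the convention $\max\emptyset=-\infty$, let

- $F(i,j)$ be the maximum length of a monotone path that ends at $v_i$ and uses no $w_s$ with $s<j$;
- $H(i,j)$ be the maximum length of a monotone path that ends at $w_j$ and uses no $v_r$ with $r>i$.

The boundary values are $F(1,m+1)=0$, $F(i,m+1)=-\infty$ for $i>1$, and $H(0,j)=-\infty$. For $1\le i\le n$ and $1\le j\le m$ we have

$$\begin{aligned}
F(i,j)&=\max\{F(i,j+1),\ H(i-1,j)+c_{ij}\},\\
H(i,j)&=\max\{H(i-1,j),\ F(i,j+1)+c_{ij}\}.
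\end{aligned}\tag{4}$$

Indeed, the paths counted by $F(i,j)$ that avoid $w_j$ are those counted by $F(i,j+1)$. The others have $w_j$ as their last $W$-node, so they are exactly the paths counted by $H(i-1,j)$, extended by the edge $w_jv_i$. The second equation follows in the same way, according to whether $v_i$ is used.

Evaluating (4) for increasing $i$ and decreasing $j$ takes $O(nm)$ time. By Lemma 4.1 the optimal length is $F(n,1)$, and tracing back the maxima gives the path. □
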